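# A short proof of the cost efficiency bounds in data envelopment analysis with interval data and prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that inputs and outputs vary over positive ranges, that input prices vary over a nonnegative box not containing zero, and that returns to scale are constant. Mostafaee and Saljooghi showed that the upper bound of cost efficiency is then the value of one linear program, and that the lower bound is attained at a corner of the price box. We derive both results from one short lemma, which shows that a single intensity vector remains valid when the data and the prices are moved to their endpoints. The proof of the lower bound uses no duality, convex decomposition, rescaling or case analysis. Their further assertion that the upper bound is also attained at a corner is false, as Fang and Li pointed out. We give a counterexample and prove a corrected formula.

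*Keywords:* DEA; Cost efficiency; Interval data; Price uncertainty; Extreme point

## 1. Introduction

Data envelopment analysis (DEA) [5] rates a decision making unit (DMU) against combinations of the observed units. When input prices are known, the cost efficiency (CE) of a unit is the least cost of producing its outputs divided by its actual cost [10]. If the quantities or prices are known only within ranges, one asks for the smallest and largest values that CE can take. Despotis and Smirlis [6] and Kao [12] studied this question for technical efficiency with interval quantities. Kuosmanen and Post [13,14] and Camanho and Dyson [2] studied it for cost efficiency with incomplete prices. Mostafaee and Saljooghi [16] allowed both kinds of uncertainty at once. Their main results express the upper bound as one linear program [16, Theorem 4] and the lower bound as the least of $2^m$ linear programs, where $m$ is the number of inputs [16, Theorem 6]. They reach these results through four auxiliary theorems, treating the two bounds separately and the quantities separately from the prices.

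In this paper we prove both results under the same assumptions: positive ranges for the quantities, a nonnegative price box excluding zero, and constant returns to scale. The proof rests on one observation. If the terms of the evaluated unit are collected on one side of the output and cost inequalities, the cost inequality itself forces every coefficient to be nonnegative. The quantities and prices can then be moved to their endpoints by inspection.

One statement of [16] cannot be proved. Its Theorem 7 places the upper bound at a corner of the price box, and this is false [8]. We show that it becomes true when a maximum and a minimum are interchanged.

Section 2 fixes the notation, and Section 3 contains the whole proof of the two bounds. Section 4 treats other price sets and technologies and gives the corrected formula. Section 5 compares the proof with earlier ones, Section 6 gives an example, and Section 7 concludes.

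## 2. Preliminaries

There are $n$ DMUs, and $\mathrm{DMU}_o$ is under evaluation. A *realization* $D$ is a choice of input vectors $x_j\in\mathbb R^m$ and output vectors $y_j\in\mathbb R^s$ with

$$0<x_j^L\le x_j\le x_j^U,\qquad 0<y_j^L\le y_j\le y_j^U,\qquad j=1,\dots,n.$$

Vector inequalities are componentwise. The row vector of input prices lies in the box

$$W=\{w: w^L\le w\le w^U\},\qquad 0\le w^L\le w^U,\quad w^L\ne0.$$

The condition $w^L\neq0$ is exactly what makes the cost $wx_o$ positive throughout $W$. Any range may be a single point. Let $V$ be the set of corners of $W$, of which there are at most $2^m$.

The cost efficiency of $\mathrm{DMU}_o$ is

$$CE(w,D)=\min\left\{\frac{\sum_j\lambda_j\,wx_j}{wx_o}:\ \sum_j\lambda_jy_j\ge y_o,\ \lambda\ge0\right\}.\tag{1}$$

The objective is nonnegative, and the unit vector $\lambda=e_o$ is feasible with value 1. Hence the minimum exists and $CE(w,D)\le1$. Linear programming duality gives the multiplier form

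$$CE(w,D)=\max\left\{u^Ty_o:\ u^Ty_j\le\frac{wx_j}{wx_o}\ \ (j=1,\dots,n),\ u\ge0\right\}.\tag{2}$$

The bounds $CE^U$ and $CE^L$ are the supremum and infimum of $CE(w,D)$ over all $w\in W$ and all realizations $D$. These are Models (12) and (21) of [16].

We write $D'\preceq D$ when $D'$ is no more favorable to $\mathrm{DMU}_o$ than $D$, that is,

$$x_o'\ge x_o,\quad y_o'\le y_o,\qquad\text{and}\qquad x_j'\le x_j,\quad y_j'\ge y_j\quad(j\ne o).$$

Every realization satisfies $D^-\preceq D\preceq D^+$, where the two extreme realizations are as follows.

| | $\mathrm{DMU}_o$ | $\mathrm{DMU}_j$, $j\ne o$ |
|---|---|---|
| $D^-$ | $(x_o^U,\,y_o^L)$ | $(x_j^L,\,y_j^U)$ |
| $D^+$ | $(x_o^L,\,y_o^U)$ | $(x_j^U,\,y_j^L)$ |

## 3. Cost efficiency bounds with uncertain data and prices

The following lemma moves the data and the prices together.

**Lemma 1.** *Let $w\in W$ and $D'\preceq D$. Then $CE(w,D')\le CE(w,D)$, and $CE(v,D')\le CE(w,D)$ for some corner $v\in V$.*

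**Proof.** Put $t=CE(w,D)$ and let $\lambda$ be optimal in (1). Collecting the terms of $\mathrm{DMU}_o$ on the right gives

$$\sum_{j\ne o}\lambda_jy_j\ge(1-\lambda_o)\,y_o,\qquad \sum_{j\ne o}\lambda_j\,wx_j\le(t-\lambda_o)\,wx_o.\tag{3}$$

The second inequality forces $\lambda_o\le t$, and $t\le1$. So the coefficients $\lambda_j$, $1-\lambda_o$ and $t-\lambda_o$ are all nonnegative, and (3) remains true when $D$ is replaced by $D'$.

The second inequality now reads $wg\le0$, where $g=\sum_j\lambda_jx_j'-tx_o'$. Taking $v_i=w_i^L$ where $g_i\ge0$ and $v_i=w_i^U$ elsewhere gives a corner with $vg\le wg\le0$. Thus $\lambda$ is feasible in (1) for $D'$, with value at most $t$ at both $w$ and $v$. □

### 3.1. The upper bound

The first theorem is Theorem 4 of [16]. It says that one linear program gives the upper bound.

**Theorem 1.** *$CE^U$ is attained and equals the optimal value of the following linear program in $(u,\hat w,\eta)$:*

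$$\begin{aligned}\max\quad&u^Ty_o^U\\ \text{s.t.}\quad&\hat wx_o^L=1,\quad \eta w^L\le\hat w\le\eta w^U,\quad\eta\ge0,\\ &u^Ty_o^U\le1,\quad u^Ty_j^L\le\hat wx_j^U\ \ (j\ne o),\quad u\ge0.\end{aligned}\tag{4}$$

**Proof.** Since $D\preceq D^+$, Lemma 1 gives $CE^U=\sup_{w\in W}CE(w,D^+)$. The first row of constraints forces $\eta>0$, so it describes exactly the vectors $\hat w=w/(wx_o^L)$ with $w\in W$. For such a $\hat w$, the rest of (4) is Model (2) at $(w,D^+)$. Hence (4) has value $CE^U$, and it attains this value because it is a feasible and bounded linear program. □

### 3.2. The lower bound

The second theorem is Theorem 6 of [16]. It says that the corners of the price box suffice for the lower bound.

**Theorem 2.** *$CE^L$ is attained and equals $\min_{v\in V}CE(v,D^-)$. Explicitly,*

$$CE^L=\min_{v\in V}\ \min_{\lambda\ge0}\left\{\frac{v\big(\sum_{j\ne o}\lambda_jx_j^L+\lambda_ox_o^U\big)}{vx_o^U}:\ \sum_{j\ne o}\lambda_jy_j^U+\lambda_oy_o^L\ge y_o^L\right\}.\tag{5}$$

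**Proof.** By Lemma 1 with $D'=D^-$, every value $CE(w,D)$ is at least one of the finitely many values $CE(v,D^-)$. Each pair $(v,D^-)$ is itself admissible. □

**Comment 1.** Lemma 1 gives $CE(w,D^-)\le CE(w,D)\le CE(w,D^+)$ for each fixed $w$. Written in the form (2), this is the content of Theorems 1 and 2 of [16]. Optimizing over $w$ gives Theorems 3 and 5 of [16].

## 4. Extensions

Mostafaee and Saljooghi remark that their method also applies to convex price sets. The next theorem makes this precise.

**Theorem 3.** *Let $W$ be any nonempty compact convex subset of $\mathbb R^m_+\setminus\{0\}$. Then both bounds are attained, and $CE^L=CE(v,D^-)$ for some extreme point $v$ of $W$. Moreover, $CE^U$ is the value of (4) with $\eta w^L\le\hat w\le\eta w^U$ replaced by $\hat w\in\eta W$.*

**Proof.** A linear function on a nonempty compact convex subset of $\mathbb R^m$ attains its minimum at an extreme point [17, Corollary 32.3.2]. So Lemma 1 holds with $v$ an extreme point minimizing $vg$.

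For fixed $D$, the feasible polyhedron of (1) does not depend on $w$, and the optimum occurs at one of its finitely many vertices. Hence $CE(\cdot,D)$ is a minimum of finitely many continuous functions on $W$, and is continuous. Therefore $CE(\cdot,D^+)$ has a maximizer and $CE(\cdot,D^-)$ has a minimizer, and by Lemma 1 these attain the two bounds. Applying the lemma at the minimizer gives $v$. The identification of $CE^U$ with the modified program is as in Theorem 1. □

**Comment 2.** The proof of Lemma 1 never alters $\lambda$. For a price box, Lemma 1 and Theorem 2 therefore remain true if $\lambda\ge0$ is replaced in (1) and (5) by $\lambda\in\Lambda$, where $\Lambda\subseteq\mathbb R^n_+$ is any closed set containing $e_o$. The minimum in (1) still exists, since every $wx_j$ is positive. This covers variable returns to scale and the free disposal hull. Program (4) is specific to constant returns.

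We return to the setting of Section 2. Let $(x_j^+,y_j^+)$ be the entries of $D^+$, and put

$$F=\Big\{\lambda\ge0:\sum_j\lambda_jy_j^+\ge y_o^+\Big\},\qquad R(v,\lambda)=\frac{\sum_j\lambda_j\,vx_j^+}{vx_o^+}.$$

Theorem 7 of [16] asserts that $CE^U=\max_{v\in V}\min_{\lambda\in F}R(v,\lambda)$. Section 6 shows that this can fail. The correct formula has the opposite order, and it is an instance of the cone-ratio model of Charnes et al. [4].

**Theorem 4.** *Under the assumptions of Section 2,*

$$CE^U=\min_{\lambda\in F}\ \max_{v\in V}R(v,\lambda).$$

**Proof.** The vectors $\eta w$ with $\eta\ge0$ and $w\in W$ are exactly the sums $\sum_{v\in V}\mu_vv$ with $\mu\ge0$. So (4) maximizes $u^Ty_o^+$ over $u,\mu\ge0$ subject to

$$\sum_{v\in V}\mu_v\,vx_o^+=1,\qquad u^Ty_j^+\le\sum_{v\in V}\mu_v\,vx_j^+\quad(j=1,\dots,n).$$

The dual program minimizes $\theta$ subject to $\lambda\in F$ and $\sum_j\lambda_j\,vx_j^+\le\theta\,vx_o^+$ for all $v\in V$. Its value is the stated one. □

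## 5. Comparison with other works

### 5.1. Mostafaee and Saljooghi's proof

For the upper bound, [16] fixes the prices and compares multiplier solutions, with two cases and a rescaling (Theorem 1 there). It then extends this to uncertain prices with the proof omitted (Theorem 3), and changes variables (Theorem 4).

For the lower bound, it makes a separate comparison in the envelopment form (Theorem 2) and again extends it with the proof omitted (Theorem 5). Finally, it assumes that a nonlinear program has an optimum, decomposes the optimal price by the representation theorem for polyhedra, and derives a contradiction by averaging cross-multiplied inequalities (Theorem 6).

Lemma 1 replaces all of these steps except the change of variables. That step is the Charnes–Cooper normalization [3], which we keep. In Section 3, duality enters only through (2), because (4) is stated in multiplier variables.

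The first inequality of (3) already appears in the proof of Theorem 2 of [16], where $\lambda_o\le1$ is noted without proof. What we add is to treat the cost in the same way, at the level $t$. The resulting inequality supplies the signs, is linear in the prices, and serves both bounds.

### 5.2. Other arguments

The shortest alternative we know combines two standard arguments. First, one proves monotonicity in the data. This is done either in the multiplier form, in the manner of [6,12], or by deleting $\mathrm{DMU}_o$ from its own reference set, as in [1] (compare [11, Section 3.4]). Second, concavity of the cost function makes CE quasi-concave in $w$, so that its minimum occurs at a corner.

The first step needs duality, or else a rescaling by $1-\lambda_o$ with the efficient case handled separately. The second needs the decomposition of $w$ into corners. Lemma 1 needs none of these, and the absence of rescaling is what yields Comment 2.

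The individual devices are classical. Replacing a bound on a ratio by a linear inequality is standard in fractional programming [7], and choosing endpoints by sign is standard in interval linear programming [18].

Related later work includes Fang and Li [8,9] on these bounds, and Mostafaee and Hladík [15] on interval fractional programs and revenue efficiency. We have not consulted the full texts of these three papers, and [8,9] are cited from memory. Our claim of greater simplicity refers to the arguments described above.

## 6. Illustrative example

Consider three DMUs, each producing one unit of a single output, with

$$x_A\in[1,2]\times[5,6],\qquad x_B\in[5,6]\times[1,2],\qquad x_o\in[4,5]\times[4,5],$$

and let $W=[1,4]\times[2,3]$. Since the outputs are equal, $CE(w,D)=\min_j wx_j/wx_o$.

The inputs of $A$, $B$ and $o$ are $(1,5),(5,1),(5,5)$ in $D^-$, and $(2,6),(6,2),(4,4)$ in $D^+$. With $\delta=|w_1-w_2|/(w_1+w_2)$, we obtain

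$$CE(w,D^-)=\frac{3-2\delta}{5},\qquad CE(w,D^+)=1-\frac\delta2.$$

**Table 1.** Cost efficiency at the four corners and at one other price vector.

| $w$ | $(1,2)$ | $(1,3)$ | $(4,2)$ | $(4,3)$ | $(2,2)$, not a corner |
|---|---|---|---|---|---|
| $CE(w,D^-)$ | $7/15$ | $2/5$ | $7/15$ | $19/35$ | $3/5$ |
| $CE(w,D^+)$ | $5/6$ | $3/4$ | $5/6$ | $13/14$ | $1$ |

Theorem 2 gives $CE^L=2/5$. The point $u=1$, $\hat w=(1/8,1/8)$, $\eta=1/16$ is feasible in (4), so Theorem 1 gives $CE^U=1$. The best corner gives only $13/14$, which refutes Theorem 7 of [16].

## 7. Conclusions

For positive interval data, a nonnegative price box excluding zero, and constant returns to scale, both cost efficiency bounds follow from the pair of inequalities (3). The lower bound is attained at a corner of the price box. The upper bound is the value of one linear program and need not be attained at a corner. The lower bound argument also applies to compact convex sets of nonzero nonnegative prices and, for a price box, to the other usual DEA technologies.
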